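# On Approximate DNF-Counting in Time $(mn+\varepsilon^{-2})^{1.49}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the solutions of a DNF formula with $m$ cubes and $n$ variables, up to a factor $1+\varepsilon$, is a basic task in probabilistic reasoning. Monte Carlo and hashing-based schemes both take time about $mn/\varepsilon^2$, which is quadratic in $mn+\varepsilon^{-2}$. Fourier analysis of a hash cell brings the work per cube down to about $1/\varepsilon$, the square root of the cell size. Can a counter do polynomially less work than that?

We show that it can. For unweighted DNF formulas of arbitrary width, we give a hashing-based randomized scheme with failure probability $\delta$ and running time $O\big((mn+\varepsilon^{-2})^{1.49}\log(2/\delta)\big)$. Moreover, for every $\lambda>0$ there is $c>0$ such that time $(mn+m\varepsilon^{-1+c}+\varepsilon^{-2-\lambda})\log(2/\delta)$ suffices, up to an arbitrarily small power of $mn/\varepsilon$. The scheme rests on three techniques: *Balanced Localization*, *Blended Hashing* and *Pruning by Erasure*. Its constants are very large, and the improvement is asymptotic only.

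## 1 Introduction

The problem #DNF asks for the number of satisfying assignments of a formula in disjunctive normal form. It arises in probabilistic databases and network reliability. The exact problem is #P-complete [19], so one looks for a fully polynomial randomized approximation scheme (FPRAS).

Karp, Luby and Madras [13] gave a Monte Carlo FPRAS with running time $O(mn\log(1/\delta)/\varepsilon^2)$. Hashing offers another route: cut the assignments into cells with random XOR constraints, and count the solutions in one cell. Meel, Shrotri and Vardi [15] showed that this route achieves $\tilde O(mn\log(1/\delta)/\varepsilon^2)$. Later work removed the logarithmic factors [16] and replaced $n$ by the average cube width [4]. All these bounds charge at least $\varepsilon^{-2}$ to every cube, which is unavoidable if cubes are accessed as black boxes [3].

A hash cell has structure that a black box lacks. If it holds $K\approx\varepsilon^{-2}$ solutions, each cube meets it in an affine space, say of $P$ points. That space can be processed point by point at cost $P$, or through its Fourier transform at cost about $K/P$. Taking the cheaper method gives $\sqrt K\approx1/\varepsilon$ per cube, and exponent $3/2$ in $mn+\varepsilon^{-2}$. We treat this as the baseline. Neither method helps when $P\approx\sqrt K$, which raises the question: *can DNF formulas be counted with polynomially less than $1/\varepsilon$ work per cube?*

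We prove that they can. For every fixed $\zeta>0$ we give an FPRAS for unweighted #DNF with running time
$$O\Big(\big(mn+m\,\varepsilon^{-0.975}+\varepsilon^{-2.975}\big)\,(mn/\varepsilon)^{\zeta}\,\log(2/\delta)\Big).$$
For small $\zeta$ this is $O((mn+\varepsilon^{-2})^{1.49}\log(2/\delta))$. The exponent $2.975$ can be lowered to any constant above $2$, while the exponent of $1/\varepsilon$ per cube stays below $1$. So we improve polynomially on $mn/\varepsilon^2$ whenever $mn$ and $1/\varepsilon$ are polynomially related. We claim no improvement for constant $\varepsilon$.

The idea is to arrange the cell as a tree whose levels assign successive blocks of variables. Near the leaves, most cubes that reach a node are redundant there. Three techniques exploit this:

1. *Balanced Localization* reduces to formulas whose cubes branch at nearly the same rate on every level.
2. *Blended Hashing* combines constantly many trees, with signs, so that their correlated errors cancel.
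3. *Pruning by Erasure* removes redundant cubes from a node at less cost than visiting their leaves.

Section 2 fixes notation, and Section 3 discusses earlier work and the baseline. Section 4 presents the techniques and the algorithm, Section 5 analyzes it, and Section 6 concludes. The proofs of the lemmas and theorems are in the Appendix.

## 2 Preliminaries

### DNF Formulas and Counting

A *cube* is a consistent set of literals, read as their conjunction. Its *width* $w(C)$ is its number of literals. We identify a family of cubes with their disjunction. The input $\phi$ has $m\ge1$ cubes over $n$ variables and solution set $R_\phi$.

We write $\mu(g)$ for the mean of a function $g$ under a uniform assignment. Thus $\mu(C)=2^{-w(C)}$ and $|R_\phi|=2^n\mu(\phi)$. The *distance* between two cubes is their Hamming distance as strings in $\{0,1,*\}^n$.

Given $\varepsilon,\delta\in(0,1)$, the goal is to output a number in $[\,|R_\phi|/(1+\varepsilon),\,(1+\varepsilon)|R_\phi|\,]$ with probability at least $1-\delta$. We use a word RAM and store large powers of two by their exponents. Logarithms are binary.

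### Parameters

Call a pair of constants $(a_0,\gamma)$ *admissible* if $1/2<a_0\le1$, the number $1/\gamma\ge80$ is an integer, and
$$\gamma\big(3+4\lceil\log(4a/\gamma+4)\rceil\big)\le a-\tfrac12\qquad\text{for all }a\ge a_0.\tag{1}$$
Fix such a pair and a constant $0<\zeta\le1/100$. Let $L=\lceil\log(mn/\varepsilon)\rceil+L_0$, where $L_0$ is a sufficiently large constant depending on $\gamma$ and $\zeta$. Define $t,K,a,\rho,r,\tau$ by
$$t=10/\gamma,\qquad K=2^{8\zeta L}\varepsilon^{-2},\qquad K^a=\max(m,K^{a_0}),$$
$$\rho=\lceil\log(4a/\gamma+4)\rceil,\qquad r=2^\rho,\qquad \tau=2^{\lceil(\gamma/4)\log K\rceil}.$$
Then $r$ is bounded by a constant, and $\tau^r\ge mK^\gamma$.

We write $A\lesssim B$ for $A\le2^{O(\zeta L)}B$, where the constant in the exponent depends only on $\gamma$. This notation absorbs constants and fixed powers of $L$.

### Hash Functions

All hash functions are uniformly random affine maps $h(u)=Au\oplus b$ over $\mathbb F_2$, unless stated otherwise. Their values at distinct inputs are pairwise independent. Each value remains uniform after the *linear part* $A$ is fixed. Entries of $A$ and $b$ are drawn when first needed and then stored.

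### Partial Assignments

A *partial assignment* gives each variable the value $0$, $1$ or *erased*. It satisfies a cube if it makes every literal of the cube true. It satisfies a DNF formula if it satisfies one of its cubes. Let $\mathcal D_p$, for $p\le1/2$, be the product distribution in which each of the values $0$ and $1$ has probability $p$.

**Lemma 1.** *Let $\psi$ be a DNF formula.*

1. *For real $\sigma\ge1$ and $z\sim\mathcal D_{2^{-\sigma}}$, we have $\Pr[z\models\psi]\le\mu(\psi)^\sigma$.*
2. *For $r\ge1$ and $z\sim\mathcal D_{1/(2r)}$, we have $1-\mu(\psi)\le\Pr[z\not\models\psi]^r$.*

Both parts are versions of classical inequalities for monotone events; see [10, Chapter 2].

## 3 Related Work

Chakraborty, Meel and Vardi [5] observed that hashing gives an FPRAS for #DNF. The scheme of [15] brought it within logarithmic factors of the bound of [13]. Soos et al. [18] engineered a counter based on streaming algorithms. Burkhardt, Harris and Schmitt [4] used lazy sampling to obtain expected time $O(m\bar w\log(1/\delta)/\varepsilon^2)$, where $\bar w$ is the average width. To our knowledge this is the best published bound. Bringmann et al. [3] proved that estimating a union of $m$ sets through size, sampling and membership queries takes $\Omega(m/\varepsilon^2)$ queries. Our algorithm works outside that model.

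Several of our tools have precedents.

- Gopalan, Meka and Reingold [8] and Lovett, Wu and Zhang [14] showed that narrow formulas are approximated by few cubes. The latter paper also shows that few cubes stay useful after a random restriction. This is the phenomenon behind our pruning.
- Keeping the first set contained in each of many random sets is reminiscent of constructions of representative families [7].
- In Lemma 8 we resample a cube given a planted assignment, as in proofs of the spread lemma [1, 17].
- Blended Hashing is a randomized form of Gordon's Boolean sums [9], and is related to multi-index Monte Carlo [11].
- Localization uses bit sampling [12], sparse covers [2] and random ranks [6].

### 3.1 The Cost of Counting a Cell

Counting a cell means counting a union of affine spaces. Small spaces can be enumerated. Large ones have sparse Fourier transforms, and the usual isolation step of sparse recovery then gives the following.

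**Lemma 2.** *Given nonempty affine subspaces $A_1,\dots,A_k$ of $\mathbb F_2^d$, their union $U$ can be listed without error in expected time*
$$\mathrm{poly}(d,\log k)\cdot\Big(|U|+\sum_j|U|/|A_j|\Big).$$

For a cell with about $K$ solutions, these two methods cost about $K^{1/2-\gamma}$ per cube or less, unless the cube has between $K^{1/2-\gamma}$ and $K^{1/2+\gamma}$ points in the cell. The next section handles the cubes in this range.

## 4 A Faster Hashing-Based DNF Counter

### 4.1 Balanced Localization

We first write $\mu(\phi)$ as a signed sum over families of mutually close cubes.

**Lemma 3.** *In time $\lesssim mn$ one can compute families $\mathcal F_i$ of cubes of $\phi$, with signs, such that the following hold with probability at least $0.99$.*

1. *Every family has diameter $O(L/\zeta^2)$. Every cube used has width within $2L$ of the minimum width in $\phi$.*
2. *$\sum_i|\mathcal F_i|\le2^{2\zeta L}m$ and $\sum_i\mu(\mathcal F_i)\le2^{2\zeta L}\mu(\phi)$.*
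3. *$\big|\sum_i\pm\mu(\mathcal F_i)-\mu(\phi)\big|\le2^{1-L}\mu(\phi)$.*

In each nonempty family $\mathcal F$, choose a member $Z$ as its *center*. Store every cube of $\mathcal F$ by its differences from $Z$.

Assign each variable independently and uniformly to one of $t$ blocks. Let $w_l(C)$ count the literals of $C$ in block $l$. Call $C\in\mathcal F$ *balanced* if
$$\Big|w_l(C)-w_l(Z)-\frac{w(C)-w(Z)}t\Big|\le\zeta L\qquad\text{for all }l.$$
The expression inside the bars is a centered sum of $O(L/\zeta^2)$ independent bounded terms. By Hoeffding's inequality, a cube is unbalanced with probability at most $\eta=2t\exp(-\Omega(\zeta^4L))$.

Discarding the unbalanced cubes could cause a relative error of $\eta$, which may far exceed $\varepsilon$. Inclusion–exclusion raises this error to any fixed power.

**Lemma 4.** *Let $\mathcal B_1,\dots,\mathcal B_b$ be independent random subfamilies of $\mathcal F$, each omitting any given cube with probability at most $\eta$. Put $\mathcal B_J=\bigcap_{j\in J}\mathcal B_j$. Then*
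$$\mathsf E\,\Big|\mu(\mathcal F)-\sum_{\emptyset\ne J\subseteq[b]}(-1)^{|J|+1}\mu(\mathcal B_J)\Big|\le2^b\,b!\,(2^b\eta)^b\,\mu(\mathcal F).$$

We draw $b$ independent partitions and let $\mathcal B_j$ be the cubes balanced for the $j$-th. A constant $b=O(\zeta^{-4})$ makes the bound at most $2^{-2L}\mu(\mathcal F)$. We call each $\mathcal B_J$ a *piece*, and equip it with the center $Z$ and the partition of index $\min J$. All cubes of a piece are balanced for its partition.

### 4.2 Blended Hashing

**Samples.** As in the Symbolic Hashing of [15], we hash short names of assignments. Consider a set of variables, a cube $Z$ over them, and an integer $e$. Let $I$ be the variables of $Z$ and $F$ the others. Put $e^+=\max(e,0)$ and $e^-=\max(-e,0)$.

A *label* is a pair $(u,v)\in\mathbb F_2^I\times\mathbb F_2^{e^+}$. Draw a hash function $h$ from labels to $\mathbb F_2^F\times\mathbb F_2^{e^-}$. A label is *selected* if the second component of its hash is zero. Its assignment $x(u,v)$ equals the values of $Z$ plus $u$ on $I$, and the first component of $h(u,v)$ on $F$. We call this a *sample of weight* $\omega=2^{-e}\mu(Z)$, and write
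$$S(g)=\omega\sum_{(u,v)\text{ selected}}g(x(u,v)).$$

**Lemma 5.** *We have $\mathsf E\,S(g)=\mu(g)$, even with the linear part of $h$ fixed, and $\mathsf{Var}\,S(g)\le\omega\,\mu(g^2)$. If $C$ is within distance $R$ of $Z$, the selected labels satisfying $C$ are the solutions of a linear system with $O(R+|e|)$ unknowns and equations. This system has either no solutions or at least $\mu(C)/\omega$ of them.*

**Trees.** Fix a piece, and let $\tilde\mu$ be within a factor $2$ of $\mu(\phi)$. In every block we use the restriction of $Z$ to that block and the integer
$$e=\big\lceil t^{-1}\log(K\mu(Z)/\tilde\mu)\big\rceil .$$
Note that $|e|=O(L)$. The block weights are $\omega_l=2^{-e-w_l(Z)}$, and their product is $\omega=\Theta(\mu(\phi)/K)$.

The *load* of a cube $C$ is $P=\mu(C)/\omega$. It does not depend on the partition. For a balanced cube,
$$2^{-w_l(C)}/\omega_l\le2^{\zeta L}P^{1/t}\qquad\text{for all }l.\tag{2}$$

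A *tree* consists of a fixed order of the blocks and one sample per block, with independent hash functions. The hash function of a block may take the labels of some earlier blocks as extra input, called its *context*. A *node* of depth $d$ is a sequence of labels for the first $d$ blocks, each selected in the context given by its predecessors. A node determines an assignment to those blocks. The *leaves* are the nodes of depth $t$. For a tree $T$, let $T(g)$ be $\omega$ times the sum of $g$ over its leaves.

Applying Lemma 5 block by block gives two properties.

- **(T1)** Fix the first $d$ hash functions and a node of depth $d$. Let $g$ be a function of the next $d'$ blocks. The expected sum of $g$ over the descendants at depth $d+d'$ is $\mu(g)$ divided by the product of those blocks' weights. This also holds with all linear parts fixed.
- **(T2)** The nodes of a given depth that are consistent with a cube are the solutions of a linear system of size $\mathrm{poly}(L)$. So are the consistent children of a given node. If a cube of load $P$ contains a leaf, it contains at least $P$ leaves.

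A single tree is a poor estimator, since its first block takes few values. A signed sum of trees has the variance that independent points would have, up to a constant factor.

**Lemma 6.** *There are $3^{t-1}$ jointly distributed trees $T_j$, with fixed block orders and signs, such that for every $g$ the sum $\sum_j\pm T_j(g)$ has mean $\mu(g)$ and variance at most $9^{t-1}\omega\,\mu(g^2)$.*

### 4.3 Pruning by Erasure

At a node, let $Y$ be the set of variables not yet assigned. Consider a list of cubes restricted to $Y$, each with $s$ literals there. We want to keep the cubes that have a noticeable part outside all earlier cubes.

Finding such a part by sampling is too expensive. We sample from $\mathcal D_{1/(2r)}$ instead. By Lemma 1(2), a part of relative size $u$ then becomes one of relative size at least $u^{1/r}$.

To hash partial assignments, encode each variable by a value bit and $\rho$ further bits. The variable is erased unless all the further bits are zero. A cube with $s$ literals becomes a cube of measure $(2r)^{-s}$ over these bits, and distances grow by a factor of at most $1+\rho$.

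> **Algorithm 1: Prune** (a list of cubes over $Y$, each with $s$ literals)
>
> 1. Repeat $5L$ times:
>    1. Draw a fresh sample of weight $(2r)^{-s}/(2\tau)$ over the encoding bits, centered at the encoding of $Z$ restricted to $Y$.
>    2. For each cube in order, enumerate the selected labels that satisfy it. Mark the cube if one of them was not produced by an earlier cube in this repetition.
> 2. Return the marked cubes.

**Lemma 7.** *On a list of $k$ cubes, Prune takes expected time $\lesssim k\tau$. The expected number of cubes it returns is at most*
$$10L\tau\,(2r)^s\Pr_{z\sim\mathcal D_{1/(2r)}}[z\text{ satisfies a cube of the list}].$$
*The assignments that satisfy the list but no returned cube have expected measure at most $k\,2^{-s}(\tau^{-r}+2^{-5L})$.*

The next lemma is the main estimate. It bounds the number of surviving cubes on average over the partition and the nodes. The bound depends on the ratio $Q$ and not on the width, which may be as large as $n$.

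**Lemma 8.** *Let $\mathcal C$ be a nonempty family of cubes of width $W$, and let $Q=2^W\mu(\mathcal C)$. Let $Y$ contain each variable independently with probability $\beta\le1/16$, and let $s(C)$ count the literals of $C$ in $Y$. Given $Y$, obtain $z$ from a uniform assignment by erasing each variable of $Y$ independently with probability $1-1/r$. Put*
$$N_s=2^Wr^s\,\Pr[z\text{ satisfies some }C\in\mathcal C\text{ with }s(C)=s\mid Y].$$
*Then for every $y\ge0$,*
$$\mathsf E\sum_sN_s\le Q^{3\beta/2}\big(2r^yQ+2^{-y}|\mathcal C|\big).$$

### 4.4 The Full Algorithm

Call a cube *light* if its load is at most $K^{1/2-\gamma}$, *heavy* if its load is at least $K^{1/2+\gamma}$, and *medium* otherwise. Medium cubes are pruned on each of the last $50$ levels of a tree.

> **Algorithm 2: Descend** (a tree, and the medium cubes of one width in its piece)
>
> 1. Add each cube to the list of every node of depth $t-50$ consistent with it.
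> 2. For $d=t-50,\dots,t-1$ and each node of depth $d$ with a nonempty list:
>    1. Split the list by the number of literals in the unassigned blocks, and apply Prune to each part.
>    2. Add each returned cube to the list of every child consistent with it.
> 3. Return the leaves with nonempty lists.

> **Algorithm 3: BlendedCountCore** $(\phi,\varepsilon)$
>
> 1. Compute $\tilde\mu$ by the algorithm of [13], with factor $2$ and confidence $0.99$.
> 2. Compute the signed families of Lemma 3.
> 3. Replace each family by its signed pieces (Section 4.1).
> 4. For each piece, independently draw the signed trees of Lemma 6.
> 5. For each tree, draw a random linear map from label sequences to $\mathbb F_2^{7L}$. Call the image of a leaf its *fingerprint*. List the fingerprints of the leaves covered by
>    - the light cubes, by enumeration;
>    - the heavy cubes, by Lemma 2;
>    - the medium cubes, by one call of Descend per width.
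> 6. For each tree, multiply the number of distinct fingerprints by $\omega$ and by the signs of its family, piece and tree. Return $2^n$ times the sum.

The final algorithm, **BlendedCount** $(\phi,\varepsilon,\delta)$, returns the median of $O(\log(2/\delta))$ independent runs of the core. A run is stopped, with answer $0$, when it exceeds $100$ times the bound (6) on its expected time.

## 5 Analysis

We begin with the cost and the error of Descend.

**Lemma 9.** *Assume that steps 1 and 2 of the core succeed. Consider a call of Descend for width $W$ in a piece of the family $\mathcal F$, and let $\mathcal C$ be all the cubes of $\mathcal F$ of width $W$. The call returns only leaves covered by its input cubes. In expectation over the partitions, the tree and the pruning:*

1. *it misses at most $100\,|\mathcal C|\sqrt K/m$ such leaves;*
2. *it takes time $\lesssim|\mathcal C|K^{1/2-\gamma}+K^{a-1/2-\gamma}\,\mu(\mathcal C)/\omega$.*

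**Theorem 10.** *For every DNF formula $\phi$ and all $\varepsilon,\delta\in(0,1)$, the output $c$ of BlendedCount satisfies*
$$\Pr\big[\,|R_\phi|/(1+\varepsilon)\le c\le(1+\varepsilon)|R_\phi|\,\big]\ge1-\delta .$$

**Theorem 11.** *For every admissible $(a_0,\gamma)$ and every $\zeta'>0$, BlendedCount with a sufficiently small $\zeta$ runs in time*
$$O\Big(\big(mn+(m+\varepsilon^{-2a_0})\,\varepsilon^{-1+2\gamma}\big)\,(mn/\varepsilon)^{\zeta'}\log(2/\delta)\Big).$$

It remains to find admissible pairs. For $\gamma=1/80$, the ceiling in (1) equals $9$ when $1\le a\le3/2$, and it is at most $9+\lceil\log a\rceil\le9a$ when $a\ge3/2$. Since $(3+36a)/80\le a-1/2$ for $a\ge1$, the pair $(1,1/80)$ is admissible.

In general, the left side of (1) is $O(a\gamma\log(1/\gamma))$, and the right side is at least $a(1-1/(2a_0))$. Hence every $a_0\in(1/2,1]$ is admissible with some $\gamma$.

**Corollary 12.** *For every fixed $\zeta'>0$, #DNF has an FPRAS with each of the following running times, multiplied by $O((mn/\varepsilon)^{\zeta'}\log(2/\delta))$:*

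1. *$mn+m\varepsilon^{-0.975}+\varepsilon^{-2.975}$;*
2. *$mn+m\varepsilon^{-1+c}+\varepsilon^{-2-\lambda}$, for any fixed $\lambda>0$ and some $c>0$ depending only on $\lambda$.*

*In particular, it has an FPRAS with running time $O((mn+\varepsilon^{-2})^{1.49}\log(2/\delta))$.*

For the last claim, put $M=mn+\varepsilon^{-2}$. The first bound is $O(M^{1.4875})$ and $mn/\varepsilon\le M^{3/2}$, so $\zeta'=1/1000$ suffices.

## 6 Conclusion

We gave a hashing-based FPRAS for unweighted #DNF whose exponent in $mn+\varepsilon^{-2}$ is below $3/2$. The exponent of the Monte Carlo and earlier hashing-based schemes is $2$. The step below $3/2$ comes from choosing cells in which cubes can be discarded locally, and cancelling the variance that such cells introduce.

The margin is small, and the algorithm is not practical: with $\gamma=1/80$ it uses $3^{799}$ trees per piece. We do not know whether time nearly linear in $mn+\varepsilon^{-2}$ is possible. Our proofs also do not cover arbitrary product distributions, since Lemma 1 is specific to fair bits. Lemma 6 holds for every function $g$, so it may be useful in other problems where samples with a common prefix can share work.

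## Appendix

### Proof of Lemma 1

Both parts go by induction on the number of variables, and both are trivial when there are none. Let $\psi_0,\psi_1$ be the restrictions of $\psi$ by the first variable. Let $\psi_*$ consist of the cubes that do not mention it. Every cube of $\psi_*$ belongs to both $\psi_0$ and $\psi_1$.

(1) By symmetry assume $A=\mu(\psi_0)\ge B=\mu(\psi_1)$. Since $\mu(\psi_*)\le B$, induction gives
$$\Pr[z\models\psi]\le2^{-\sigma}A^\sigma+(1-2^{-\sigma})B^\sigma\le\Big(\frac{A+B}2\Big)^\sigma .$$
The last step is an equality at $A=B$, and the derivative in $A$ of its right side is at least that of its left side.

(2) Let $v,v_0,v_1,v_*$ be the probabilities that $z$ fails to satisfy $\psi,\psi_0,\psi_1,\psi_*$. By symmetry write $v_1=\theta v_0$ with $0\le\theta\le1$. Since $v_*\ge v_0$,
$$v=\Big(1-\frac1r\Big)v_*+\frac{v_0+v_1}{2r}\ge v_0\Big(1-\frac{1-\theta}{2r}\Big).$$
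Bernoulli's inequality gives $v^r\ge v_0^r(1+\theta)/2\ge(v_0^r+v_1^r)/2$. By induction this is at least $1-\mu(\psi)$. ∎

### Proof of Lemma 2

Let $c(u)$ count the spaces containing $u$. For $i=0,1,2,\dots$ perform $d+3$ rounds, each with a fresh random linear map $f:\mathbb F_2^d\to\mathbb F_2^i$. A round computes, for every bucket $f^{-1}(v)$, the sum of $c$ over the bucket. For every coordinate $l$, it also computes this sum restricted to $u_l=1$.

Each of these $d+1$ tables is a sum of functions $v\mapsto|A\cap f^{-1}(v)|$, where $A$ is $A_j$ or $A_j\cap\{u_l=1\}$. If $A$ is nonempty, then $|A|\ge|A_j|/2$, and the function is a multiple of the indicator of the affine space $f(A)$. It therefore has $2^i/|f(A)|$ nonzero Fourier coefficients, which linear algebra lists.

The kernel of $f$ meets the direction space of $A$ in at most $1+|A|2^{-i}$ points in expectation. So the expected number of coefficients is at most $1+2^i/|A|$. We add up all coefficients and apply one fast Walsh–Hadamard transform per table. Up to polynomial factors in $d$, $i$ and $\log k$, a round costs $2^i+\sum_j(1+2^i/|A_j|)$ in expectation.

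A bucket contains exactly one point of $U$ if and only if its total is positive and each coordinate sum equals either zero or the total. In that case we read off the point and its multiplicity. We stop once the multiplicities of the distinct points found add up to $\sum_j|A_j|$. This happens exactly when all of $U$ has been found.

When $2^i\ge2|U|$, a round isolates any given point with probability at least $1/2$. The $d+3$ rounds then finish with probability at least $7/8$. The expected costs of the later stages decrease geometrically, which gives the bound. ∎

### Proof of Lemma 3

Delete the cubes whose width exceeds the minimum by more than $2L$. This loses measure at most $m2^{-2L}\mu(\phi)\le2^{-L}\mu(\phi)$.

Two remaining cubes at distance at least $10L$ either conflict, or each has at least $4L$ literals outside the other. Their intersection thus has measure at most $2^{-4L}\mu(\phi)$. Call an assignment *exceptional* if it lies in such an intersection. The exceptional assignments have measure at most $2^{-2L}\mu(\phi)$.

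*A neighborhood graph.* Repeat $\lceil4L\,2^{20\zeta L}\rceil$ times: choose each variable with probability $\zeta$, and put the cubes into buckets by their entries on the chosen variables. Call two cubes *adjacent* if they ever share a bucket.

In one repetition, a pair at distance below $10L$ shares a bucket with probability at least $2^{-20\zeta L}$. A pair at distance above $5L/\zeta$ does so with probability at most $e^{-5L}$. By a union bound, with probability $1-O(2^{-L})$ all pairs of the first kind are adjacent and no pair of the second kind is. Assume this.

*Groups.* Let $B_i(C)$ be the ball of radius $i$ around $C$ in this graph, and let $A=\lceil1/\zeta\rceil$. Draw $\lceil2L\,2^{\zeta L}\rceil$ independent random orders of the cubes. For each order, compute the first cube $f_i(C)$ of $B_i(C)$, for all $C$ and all $i\le4A$. Each increment of $i$ takes one pass over the buckets.

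For each order and each $i\in\{2,6,\dots,4A-2\}$, run a *phase*. In it, every cube $C$ that is not yet assigned and has $f_{i-2}(C)=f_{i+2}(C)$ is assigned to the group of this phase named $f_i(C)$.

Every $C$ has an $i$ in this set with $|B_{i+2}(C)|\le m^{1/A}|B_{i-2}(C)|$. So each order assigns $C$, if it is still unassigned, with probability at least $2^{-\zeta L}$. All cubes are assigned with probability at least $1-2^{-L}$. Assume this too.

*Families.* For a group $G$, let $N(G)$ be the cubes assigned in earlier phases that are adjacent to a member of $G$. Output $G\cup N(G)$ with sign $+$ and $N(G)$ with sign $-$.

If $D$ is within two steps of $C\in G$, then $B_{i-2}(C)\subseteq B_i(D)\subseteq B_{i+2}(C)$, so $f_i(D)$ is the name of $G$. It follows that the sets $G\cup N(G)$ of one phase are disjoint and mutually non-adjacent, and that one pass over the buckets finds them. Each of their cubes is within $4A$ steps of the name of its group. This gives (1) and the running time.

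Let $x$ be a non-exceptional assignment that satisfies a remaining cube. The cubes it satisfies are pairwise adjacent. Consider $\sum_G\big(1_{G\cup N(G)}(x)-1_{N(G)}(x)\big)$. The earliest phase that assigns such a cube has exactly one group containing one, and this group contributes $1$. Every other group contributes $0$: either it has no such cube, or $N(G)$ has one too. On exceptional assignments the sum lies in $[0,m]$, since there are at most $m$ groups. This gives (3).

There are $O(L2^{\zeta L}/\zeta)$ phases. Each cube, and each non-exceptional assignment, lies in at most two families per phase. An exceptional assignment lies in at most $2m$ families. This gives (2). ∎

### Proof of Lemma 4

Fix $x\models\mathcal F$ and put $\mathcal B_\emptyset=\mathcal F$. Call $J\subseteq[b]$ *alive* if $x\models\mathcal B_J$, and *dead* otherwise. Subsets of alive sets are alive. The error at $x$ is $\sum_{J\text{ alive}}(-1)^{|J|}$, which has absolute value at most $2^b$. It suffices to show that it is nonzero with probability at most $b!\,(2^b\eta)^b$.

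If some $j$ belongs to no minimal dead set, then adding or removing $j$ preserves being alive, and the sum vanishes. So suppose that every index belongs to a minimal dead set. For alive $J$, let $C_J$ be the first cube of $\mathcal B_J$ satisfied by $x$.

We claim that $[b]$ has an order $j_1,\dots,j_b$ in which every $\mathcal B_{j_i}$ omits $C_J$ for some alive $J\subseteq\{j_1,\dots,j_{i-1}\}$. Let $H\ne[b]$ be the set of indices chosen so far, and take a minimal dead set $M\not\subseteq H$. Then $J=M\cap H$ is alive. Since $M$ is dead, some $j\in M\setminus H$ has $C_J\notin\mathcal B_j$. Append this $j$ to the order. This proves the claim.

For a fixed order, the first $i-1$ subfamilies determine at most $2^b$ cubes $C_J$. The $i$-th subfamily omits one of them with conditional probability at most $2^b\eta$. A union bound over the $b!$ orders finishes the proof. ∎

### Proof of Lemma 5

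For each $u$ there are $2^{e^+}$ labels. Each is selected with probability $2^{-e^-}$, and its assignment is then uniform on $F$. This holds with the linear part fixed. Since $\omega2^e=2^{-|I|}$, the mean is $\mu(g)$. The summands of $S(g)$ are pairwise independent, so the variance is at most the sum of their second moments, which is $\omega\mu(g^2)$.

A label satisfying $C$ has $u$ determined, except on the variables of $Z$ that are absent from $C$. Those coordinates and $v$ are the unknowns. There is one equation for each literal of $C$ in $F$, and there are $e^-$ equations for selection. The number of unknowns minus the number of equations is $w(Z)-w(C)+e=\log(\mu(C)/\omega)$. Finally, $u$ is supported on the at most $R$ positions where $C$ and $Z$ differ, so only these columns of $h$ and the columns for $v$ are read.

In a tree, contexts enter the equations linearly and the counts add over the blocks. This gives (T2). ∎

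### Proof of Lemma 6

We add one block at a time. Write $\|X\|=(\mathsf EX^2)^{1/2}$. Suppose that $M$ is a signed sum of $3^{l-1}$ trees on the first $l$ blocks, that its signs add up to $1$, and that
$$\|M(g)-\mu(g)\|\le3^{l-1}\sqrt{\omega'\mu(g^2)}\qquad\text{for all }g,$$
where $\omega'=\omega_1\cdots\omega_l$. For $l=1$ a single sample has these properties. By (T1), $M$ is unbiased even with all linear parts fixed.

Draw an independent sample $S$ on block $l+1$, and form three signed sums.

- $M_1$: extend each tree of $M$ by a fresh sample on block $l+1$, whose context is the leaf of that tree.
- $M_2$: start with $S$, and continue with a fresh copy of the whole construction of $M$. Add the label of $S$ to the context of every hash function of the copy.
- $M\otimes S$: extend each tree of $M$ by $S$, without context.

The new sum is $M'=M_1+M_2-M\otimes S$. It has $3^l$ trees, and its signs add up to $1$. Moreover,
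$$M'-\mu\otimes\mu=(M_1-M\otimes\mu)+(M_2-\mu\otimes S)-(M-\mu)\otimes(S-\mu).\tag{3}$$
Put $V=\sqrt{\omega'\omega_{l+1}\mu(g^2)}$. We bound the three terms of (3), applied to $g$.

First note that fixing part of the input of a random affine map leaves a random affine map. Two distinct values of that part leave maps with the same linear part and independent offsets. Conditioned on the linear parts, the estimators for two distinct contexts are therefore independent and unbiased. So their errors are uncorrelated.

For the first term, fix a tree of $M$. By Lemma 5, the error of its extension has second moment at most $\omega'^2\sum_x\omega_{l+1}\mu(g(x,\cdot)^2)$, where $x$ runs over its leaves. By (T1) this has expectation $V^2$. The triangle inequality over the trees gives norm at most $3^{l-1}V$.

For the second term, fix $S$ and apply the induction hypothesis in each context. The same calculation gives norm at most $3^{l-1}V$.

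For the third term, fix $S$ and apply the induction hypothesis to the function $x\mapsto(S-\mu)(g(x,\cdot))$. Then average over $S$ using Lemma 5. The norm is again at most $3^{l-1}V$.

Hence $\|M'(g)-\mu(g)\|\le3^lV$, which completes the induction. ∎

### Proof of Lemma 7

In one repetition, each cube contains $2\tau$ selected labels in expectation. The encoded cubes are within distance $O(L)$ of the encoded center, and the sample has $|e|=O(L)$. Lemma 5 gives the running time.

Each selected label that satisfies the list marks exactly one cube. The expected number of such labels in one repetition is $2\tau(2r)^s\Pr[z\text{ satisfies the list}]$. This gives the second claim.

For a cube $C$ of the list, let $u_C$ be the probability that a uniform assignment satisfying $C$ satisfies no earlier cube. Let $v_C$ be the same probability for $z\sim\mathcal D_{1/(2r)}$ conditioned on $z\models C$. Applying Lemma 1(2) to the earlier cubes restricted by $C$ gives $u_C\le v_C^r$.

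If $v_C<1/\tau$, then $u_C<\tau^{-r}$. Otherwise, the number of labels that mark $C$ in one repetition has mean $2\tau v_C\ge2$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $1/2$. So $C$ stays unmarked with probability at most $2^{-5L}$.

If an assignment is lost, the first cube it satisfies is unmarked. The expected lost measure is therefore at most $\sum_C2^{-s}u_C\Pr[C\text{ is unmarked}]$, and the last claim follows. ∎

### Proof of Lemma 8

Let $\mathbf P$ be the joint law of $(Y,z)$. The marginal law of $z$ is $\mathcal D_{2^{-\sigma}}$, where $2^{-\sigma}=(1-\beta+\beta/r)/2$. Since $\beta\le1/16$, we have $1\le\sigma\le1+3\beta/2$. Let $k=|\mathcal C|$, and let $c(z)$ count the cubes of $\mathcal C$ satisfied by $z$.

For $C\in\mathcal C$, define a law $\mathbf P_C$ as follows: draw $Y$ as before, and then draw $z$ given $Y$, conditioned on $z\models C$. Its density with respect to $\mathbf P$ is $2^Wr^{s(C)}1[z\models C]$. Under $\mathbf P_C$, the variables outside $C$ keep their original joint law. Two facts follow:

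- $z$ has the law $\mathcal D_{2^{-\sigma}}$ conditioned on $z\models C$;
- the set of variables of $C$ that lie in $Y$ is independent of $z$.

The first fact and Lemma 1(1) give
$$\sum_C\mathsf E_{\mathbf P_C}[1/c(z)]=2^{\sigma W}\,\mathbf P[c(z)>0]\le Q^\sigma.\tag{4}$$

Given $z$ with $c(z)>0$, choose $D$ uniformly among the cubes it satisfies, independently of $Y$. The quantity $\mathsf E\sum_sN_s$ is the $\mathbf P$-expectation of $\sum_s2^Wr^s$, where $s$ runs over the distinct values $s(C)$ of the cubes satisfied by $z$. We split this sum at $s(D)+y$.

*The terms with $s\le s(D)+y$.* Since $r\ge2$, they add up to at most $2r^y\,2^Wr^{s(D)}$. By the density formula and (4), the expectation of this is
$$2r^y\sum_C\mathsf E_{\mathbf P_C}[1/c(z)]\le2r^yQ^\sigma\le2r^yQ^{1+3\beta/2}.$$

*The terms with $s>s(D)+y$.* Bound them by summing over the satisfied cubes in place of the distinct values. By the density formula, their expectation is at most $k\Pr[s(C)-s(D)>y]$ in the following experiment: choose $C$ uniformly, then $(Y,z)\sim\mathbf P_C$, and then $D$ as above.

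Put $d=|C\setminus D|=|D\setminus C|$. The difference $s(C)-s(D)$ is at most the number of literals of $C\setminus D$ in $Y$. By the second fact, this number is binomial with parameters $d$ and $\beta$, given $(C,z,D)$. Markov's inequality gives
$$\Pr[s(C)-s(D)>y]\le2^{-y}\,\mathsf E(1+\beta)^d.$$

Let $X_1=2^{\sigma d}c(z)/k$ and $X_2=k/c(z)$. For fixed cubes $C$ and $D$, the probability $\mathbf P_C[z\models D]$ is $0$ if they conflict and $2^{-\sigma|D\setminus C|}$ otherwise. Hence
$$\mathsf EX_1=\frac1{k^2}\sum_{C,D}2^{\sigma|D\setminus C|}\,\mathbf P_C[z\models D]\le1.$$
Also $\mathsf EX_2\le Q^\sigma$ by (4). Put $\theta=\log(1+\beta)/\sigma$, which is at most $1/2$. Hölder's inequality gives
$$\mathsf E(1+\beta)^d=\mathsf E\big[X_1^\theta X_2^\theta\big]\le(\mathsf EX_1)^\theta(\mathsf EX_2)^\theta\le Q^{\log(1+\beta)}\le Q^{3\beta/2}.$$
So these terms contribute at most $2^{-y}kQ^{3\beta/2}$. ∎

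### Proof of Lemma 9

A list contains only cubes consistent with its node, so every returned leaf is covered. Let $P$ be the load of the cubes of width $W$. Then $K^{1/2-\gamma}<P<K^{1/2+\gamma}$.

(1) A covered leaf is missed only if, at some ancestor, it satisfies the list before pruning but not after. The list at a node and its pruning are independent of the hash functions of the later blocks. We apply Lemma 7, and then (T1) both below and above the node. This shows that one level loses at most
$$|\mathcal C|\,P\,(\tau^{-r}+2^{-5L})\le|\mathcal C|\,K^{1/2+\gamma}\cdot\frac2{mK^\gamma}$$
leaves in expectation. There are $50$ levels.

(2) Note that $50/t=5\gamma$. By (T1) and (2), step 1 creates $\lesssim|\mathcal C|P^{1-5\gamma}\le|\mathcal C|K^{1/2-3\gamma/2}$ list entries in expectation. By (T2) and Lemma 7, creating and pruning an entry costs $\lesssim\tau$. The total for the first level is $\lesssim|\mathcal C|K^{1/2-\gamma}$.

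Now fix a depth $d\in[t-50,t-1]$ and put $\beta=(t-d)/t\le5\gamma\le1/16$. The block order is fixed in advance, so the set $Y$ of unassigned variables contains each variable independently with probability $\beta$. The family $\mathcal C$ does not depend on the partition. Let $\omega'$ be the product of the first $d$ block weights.

Every list is a subfamily of $\mathcal C$. Given the partitions, Lemma 7 and (T1) bound the expected number of surviving entries with $s$ literals in $Y$, over all nodes of depth $d$, by
$$10L\tau\cdot\frac{2^{-(W-s)}}{\omega'}\cdot N_s,$$
with $N_s$ as in Lemma 8. Only values of $s$ attained by balanced cubes occur, and for these (2) gives $2^{-(W-s)}/\omega'\lesssim P^{1-\beta}$.

By (T1) and (2), each survivor creates $\lesssim P^{1/t}$ entries on the next level in expectation, at cost $\lesssim\tau$ each. By Lemma 8, the expected cost of the next level is
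$$\lesssim\ \tau^2P^{1/t}\big(Q^{3/2}/P\big)^\beta\cdot P\,\big(r^yQ+2^{-y}|\mathcal C|\big).\tag{5}$$

Here $PQ=\mu(\mathcal C)/\omega=O(K)$. Therefore $Q^{3/2}/P=O(K^{1/4+5\gamma/2})=O(K^{9/32})$. Also $\tau^2=O(K^{\gamma/2})$ and $P^{1/t}\le K^{\gamma/16}$. Since $\frac12+\frac1{16}+\frac{45}{32}<2$, the factor before the dot in (5) is $O(K^{2\gamma})$.

Choose $y=4\gamma\log K$. Then (5) is
$$\lesssim K^{2\gamma+4\gamma\rho}\,\mu(\mathcal C)/\omega+|\mathcal C|K^{1/2-\gamma}.$$
By (1), $2\gamma+4\gamma\rho\le a-1/2-\gamma$. Summing over the $50$ levels proves the claim. ∎

### Proof of Theorem 10

Consider one run of the core, with its output divided by $2^n$. Steps 1 and 2 both succeed with probability at least $0.98$. Condition on this. The error of step 2 is at most $2^{1-L}\mu(\phi)\le\varepsilon\mu(\phi)/10$. There are four further sources of error.

*Pieces.* By Lemmas 3 and 4, step 3 causes an expected absolute error of at most $2^{-2L+2\zeta L}\mu(\phi)$.

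*Trees.* Suppose that all covered leaves were counted exactly. Given the pieces, their estimates would be independent and unbiased. By Lemmas 3 and 6, the total variance would be at most $2^{3\zeta L}\mu(\phi)^2/K=2^{-5\zeta L}\varepsilon^2\mu(\phi)^2$.

*Pruning.* By Lemmas 3 and 9(1), the expected total weight of the missed leaves is at most $2^{3\zeta L}\mu(\phi)/\sqrt K=2^{-\zeta L}\varepsilon\mu(\phi)$.

*Fingerprints.* The expected number of covered leaves over all trees is at most $2^{3\zeta L}K$. With probability at least $0.99$ there are at most $2^{3L}$ of them. In that case, two covered leaves of one tree share a fingerprint with probability at most $2^{-L}$.

By the inequalities of Markov and Chebyshev, each of the first three errors exceeds $\varepsilon\mu(\phi)/10$ with probability at most $0.01$, because $L_0$ is large. By (6) below and Markov's inequality, the run has no fingerprint collision and yet reaches the time limit with probability at most $0.01$.

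So with probability at least $0.9$ the run finishes with relative error at most $\varepsilon/2$, and is then within a factor $1+\varepsilon$ of the true count. A Chernoff bound for the median completes the proof. ∎

### Proof of Theorem 11

Steps 1 to 3 take time $\lesssim mn$. Condition on the success of steps 1 and 2. Each family has constantly many pieces and trees, and $O(L)$ widths. By Lemma 3, summed over all trees, the number of cubes is $\lesssim m$ and the expected number of covered leaves is $\lesssim K$.

- A light cube costs $\lesssim K^{1/2-\gamma}$ in expectation, by (T1) and (T2).
- If no fingerprints collide, the fingerprints of a heavy cube form an affine space that is empty or has at least $K^{1/2+\gamma}$ points, by (T2). One tree has $O(K)$ covered leaves in expectation. By Lemma 2, all heavy cubes together cost $\lesssim K+mK^{1/2-\gamma}$.
- By Lemma 9(2) and Lemma 3(2), all medium cubes together cost $\lesssim mK^{1/2-\gamma}+K^{a+1/2-\gamma}$.

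Counting only runs without a fingerprint collision, the expected time of the core is therefore
$$\lesssim\ mn+(m+K^{a_0})\,K^{1/2-\gamma}.\tag{6}$$
The time limit turns this into a worst-case bound for every run. Finally, substitute $K=2^{8\zeta L}\varepsilon^{-2}$ and $2^L=O(mn/\varepsilon)$. The constant in the exponent of $\lesssim$ does not depend on $\zeta$, so a sufficiently small $\zeta$ makes the overhead $O((mn/\varepsilon)^{\zeta'})$. ∎
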